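# An Augmented Lagrangian Method for Quasi-Equilibrium Problems with Convex Analytic Constraints: Limit Points and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bueno, Haeser, Lara and Rojas proved that feasible limit points of their Augmented Lagrangian method for quasi-equilibrium problems (QEPs) are KKT points under a weak cone continuity property. We extend their theorem to limit points that may be infeasible or have no Lagrange multipliers. Our main results assume that the constraints are convex and analytic, or just weakly analytic, in the decision variable. Under a rank condition on their directions of constancy, every limit point is stationary for the QEP posed over the points of least constraint violation, and solves it if the bifunction is convex in its second argument. The rank condition is automatic for moving sets, variable right-hand sides and jointly convex constraints built from convex analytic functions. It is also necessary if the conclusion is to survive continuous translations and changes of the right-hand side. Conversely, when the subproblems may use a slightly lagged parameter, every solution is the limit of a run with suitable tolerances.

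For convex polynomial constraints of degree at most $d$, the rank condition is equivalent to a local error bound with exponent $d^{-r}$, uniform in the parameter and in the right-hand side. Here $r$ is the smaller of the dimension and the number of active or violated constraints. If the unpenalized constraints are treated exactly and the penalty parameter $\rho$ diverges, the distance to the set of least violation is then $O(\rho^{-1/(2d^r-1)})$ along a convergent subsequence. Both exponents are optimal for even $d$.

**Keywords:** Augmented Lagrangian methods; Quasi-equilibrium problems; Degenerate constraints; Least constraint violation; Hölder error bounds.

## 1 Introduction

Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanish on the diagonal, and let $g$ and $h$ be bifunctions with values in $\mathbb R^m$ and $\mathbb R^l$. Put
$$K_h(x)=\{y: h(x,y)\le 0\},\qquad K(x)=\{y\in K_h(x): g(x,y)\le 0\}.$$
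The associated quasi-equilibrium problem is
$$\text{find } x\in K(x)\text{ such that } f(x,y)\ge 0,\ \forall\, y\in K(x). \tag{QEP}$$
Quasi-variational inequalities (QVIs) and generalized Nash equilibrium problems (GNEPs) are the best known instances.

Augmented Lagrangian methods for QVIs go back to Pang and Fukushima [18] and were developed further in [16]. Bueno, Haeser, Lara and Rojas [9] extended them to (QEP), penalizing $g$ and keeping $h$ in the subproblems. Their main result [9, Theorem 4.7 and Corollary 4.2] says that a *feasible* limit point is a KKT point if it satisfies the Weak Cone Continuity Property (WCCP-QEP). About an infeasible limit point they show approximate stationarity for the constraint violation, a property in which $f$ plays no role.

Much related work aims at the KKT conclusion under other or weaker assumptions. Examples are quasinormality for GNEPs [10], the weakest such condition for nonlinear programs [2], and the Polyak–Łojasiewicz condition (see [15] and its references). No result of this type can apply at a solution without multipliers. For QVIs with convex constraints and a fixed set $K_h$, Kanzow and Steck [17] avoid multipliers by assuming Mosco continuity of $K$. At a feasible point this forces $K$ to have nonempty values nearby, which already fails for the constraint $y_1^2\le x_2$ at the origin.

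In this paper we do not assume that the limit point is feasible, that multipliers exist, or that $K$ has nonempty values. We first give a short extension of the theorem of [9] for arbitrary smooth constraints (Theorem 4.1). The main results assume that the constraints are convex and weakly analytic in $y$, a class that contains all convex analytic and all strictly convex functions. They involve a rank condition, which we call the Constant Lineality Condition (CLC), and the set $K^\sharp(x)$ of minimizers of $\|g_+(x,\cdot)\|$ over $K_h(x)$. This set equals $K(x)$ whenever $K(x)\neq\emptyset$.

- Every limit point at which CLC holds is stationary for the QEP defined by $f$ and $K^\sharp$, and solves it if $f$ is convex in $y$ (Theorem 4.2). For several standard classes of constraints CLC holds everywhere (Proposition 3.2), so nothing has to be checked at the limit point.
- The method of [9] cannot reach some solutions. If the two arguments in the subproblem may differ by the tolerance, then every solution is the limit of some run (Theorem 4.3).
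- At a feasible point, CLC is necessary and sufficient for the conclusion of Theorem 4.2 to persist under continuous translations and changes of the right-hand side. This is already true for the unmodified method (Theorem 4.4).
- For convex polynomial constraints, CLC is equivalent to a local Hölder error bound that is uniform in the parameter and in the right-hand side (Theorem 3.2). This gives convergence rates (Theorem 5.1), and the exponents of the distance estimates are optimal for even degrees.

Several ingredients are classical. Optimality conditions based on directions of constancy are due to Ben-Israel, Ben-Tal and Zlobec [5], and they are closely tied to facial reduction [8]. Weakly analytic functions and dimension conditions were used to prove lower semicontinuity of constraint maps with nonempty values in [4, Chapter 3]. Where that theory and [17] both apply, they together anticipate the conclusion of Theorem 4.2. For affine constraints, CLC resembles the condition CRSC of [3]. In optimization, optimality properties of infeasible limits were studied in [6, 11, 12].

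Our error bound is a nonlinear analogue of Hoffman's [14]. For a *fixed* system, Hölder bounds are known for convex quadratics [20], and Borwein, Li and Yao [7] obtained the exponent
$$\max\Big\{\tfrac{2}{(2d-1)^n+1},\ \tbinom{n-1}{\lfloor (n-1)/2\rfloor}^{-1}d^{-n}\Big\}$$
for convex polynomials of degree at most $d$. Our exponent is at least $d^{-n}$, which is larger when $n\ge3$ and $d\ge2$. For QEPs the uniformity is essential, since the constraint system changes at every iteration.

Section 2 collects notation and background. Section 3 studies CLC and proves the error bound. Section 4 contains the algorithm and its global convergence theory. Section 5 treats solvability of the subproblems and convergence rates.

## 2 Preliminaries

Norms are Euclidean, $B(x,\delta)$ is the closed ball, and $v_+$ is the componentwise positive part of $v$. For a convex set $Q$, we write $\operatorname{ri}Q$ for its relative interior and $N_Q(y)$ for its normal cone at $y$. We set $c=(g,h)$ and denote by $c_I$ the components indexed by $I\subseteq\{1,\dots,m+l\}$. The columns of $\nabla_yc$ are the partial gradients $\nabla_yc_i$.

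Throughout, $f$ and $c$ are continuous and differentiable in $y$, and $\nabla_yf$ and $\nabla_yc$ are continuous in $(x,y)$. Differentiability in $x$ is not required.

We use the Approximate-KKT theorem of nonlinear programming.

**Theorem 2.1** ([1]). *Let $\bar y$ be a local minimizer of $\varphi$ subject to $q(y)\le0$, where $\varphi$ and $q$ are continuously differentiable. Then there are $y^k\to\bar y$ and $\nu^k\ge0$ such that $\nabla\varphi(y^k)+\nabla q(y^k)\nu^k\to0$ and $\min\{-q(y^k),\nu^k\}\to0$.*

**Definition 2.1.** *The constancy space of $\varphi:\mathbb R^n\to\mathbb R$ is the linear subspace*
$$L(\varphi)=\{e:\varphi(y+te)=\varphi(y),\ \forall\,y\in\mathbb R^n,\ t\in\mathbb R\}.$$
*Following [4], $\varphi$ is weakly analytic if, whenever it is constant on a nontrivial segment, it is constant on the line through that segment.*

The next assumption is in force only where it is stated.

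**Assumption 2.1.** *For all $x$ and $i$, the function $c_i(x,\cdot)$ is convex and weakly analytic.*

A finite convex function that is constant on a line is constant on every parallel line [19, Corollary 8.6.1]. If it attains its maximum over a convex set $Q$ at a point of $\operatorname{ri}Q$, it is constant on $Q$ [19, Theorem 32.1]. Hence, for $\varphi$ convex and weakly analytic,
$$\varphi\text{ attains its maximum over }Q\text{ in }\operatorname{ri}Q\quad\Longrightarrow\quad Q-Q\subseteq L(\varphi). \tag{2.1}$$

**Definition 2.2.** *Let $K^\sharp(x)=\operatorname{argmin}\{\|g_+(x,y)\|:y\in K_h(x)\}$. The least-violation problem is*
$$\text{find } x\in K^\sharp(x)\text{ such that } f(x,y)\ge 0,\ \forall\, y\in K^\sharp(x). \tag{LV-QEP}$$
*A point $x$ is called stationary if $x\in K^\sharp(x)$ and $\langle\nabla_yf(x,x),y-x\rangle\ge0$ for all $y\in K^\sharp(x)$.*

We call $x$ feasible if $x\in K(x)$. The solutions of (QEP) are exactly the feasible solutions of (LV-QEP).

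Suppose that the components of $c(x,\cdot)$ are convex and $K_h(x)\ne\emptyset$. Then
$$D(x)=\{s\in\mathbb R^m_+: g(x,y)\le s\text{ for some }y\in K_h(x)\}$$
is convex, so its closure has a unique element $s(x)$ of least norm. By uniqueness,
$$K^\sharp(x)=\{y\in K_h(x):g(x,y)\le s(x)\}. \tag{2.2}$$
This set is convex. Thus, for convex constraints, every solution of (LV-QEP) is stationary, and the converse holds if $f(x,\cdot)$ is convex.

## 3 Reduced Cone Continuity and the Constant Lineality Condition

Fix a point $\bar x$, feasible or not, and let $A=\{i:c_i(\bar x,\bar x)\ge0\}$. For $I\subseteq A$ define
$$\mathcal C_I(z,y)=\Big\{\sum_{i\in I}\nu_i\nabla_yc_i(z,y):\nu_i\ge0\Big\},\qquad L_I(z)=\bigcap_{i\in I}L(c_i(z,\cdot)),$$
$$M_I=\{y:c_I(\bar x,y)\le c_I(\bar x,\bar x)\},$$
with $\mathcal C_\emptyset=\{0\}$ and $L_\emptyset=M_\emptyset=\mathbb R^n$. Note that $\mathcal C_I(z,y)\subseteq L_I(z)^\perp$.

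Let $\mathcal C_I^\infty$ be the set of limits of sequences $w^k\in\mathcal C_I(z^k,y^k)$ with $(z^k,y^k)\to(\bar x,\bar x)$. Let $\mathcal C_I^{\rm diag}$ be the subset obtained by requiring $z^k=y^k$.

If $z^k\to z$, any limit of orthonormal systems in $L_I(z^k)$ is an orthonormal system in $L_I(z)$. Therefore $\dim L_I$ is upper semicontinuous. On an open set where it is constant, the orthogonal projector onto $L_I(z)$ is continuous in $z$.

**Definition 3.1.** *A set $I\subseteq A$ is flat if $M_I=\bar x+L_I(\bar x)$.*

The inclusion $\supseteq$ always holds. The empty set is flat, and so are unions of flat sets. Hence each $I\subseteq A$ has a largest flat subset $I^0$, and $I^0$ increases with $I$.

**Definition 3.2.** *We say that $\bar x$ satisfies:*

(a) *the Reduced Cone Continuity Property (RCCP) for a flat set $J$ if $\mathcal C_A^\infty\subseteq\mathcal C_A(\bar x,\bar x)+L_J(\bar x)^\perp$;*

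(b) *WRCCP for a flat set $J$ if the same inclusion holds with $\mathcal C_A^{\rm diag}$ in place of $\mathcal C_A^\infty$;*

(c) *the Constant Lineality Condition (CLC) if $\dim L_I(z)$ is constant near $\bar x$ for every flat $I\subseteq A$.*

For a feasible point and $J=\emptyset$, conditions (a) and (b) are CCP-QEP and WCCP-QEP of [9]. For constraints that are polynomial in $y$, the space $L_I(z)$ is the kernel of the linear map sending $e$ to the polynomials $\langle\nabla_yc_i(z,\cdot),e\rangle$, $i\in I$. In that case CLC is a constant rank condition on matrices of coefficients.

The following criterion for RCCP needs no convexity.

**Proposition 3.1.** *Let $J\subseteq I\subseteq A$, with $\dim L_J$ constant near $\bar x$. Suppose that some $e\in L_J(\bar x)$ satisfies $\langle\nabla_yc_i(\bar x,\bar x),e\rangle<0$ for all $i\in I\setminus J$. Then $\mathcal C_I^\infty\subseteq\mathcal C_I(\bar x,\bar x)+L_J(\bar x)^\perp$.*

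*Proof.* Let $w^k=\sum_{i\in I}\nu_i^k\nabla_yc_i(z^k,y^k)\to w$, with $\nu^k\ge0$ and $(z^k,y^k)\to(\bar x,\bar x)$. The projections $e^k$ of $e$ onto $L_J(z^k)$ converge to $e$, and
$$\langle w^k,e^k\rangle=\sum_{i\in I\setminus J}\nu_i^k\langle\nabla_yc_i(z^k,y^k),e^k\rangle .$$
The left side is bounded and the inner products on the right have negative limits. So the multipliers indexed by $I\setminus J$ are bounded, and we may assume that they converge. The remaining part of $w^k$ then converges too. It lies in $L_J(z^k)^\perp$, so its limit lies in $L_J(\bar x)^\perp$. $\square$

Under Assumption 2.1, such a direction always exists for $J=I^0$ (compare [5]).

**Lemma 3.1.** *Under Assumption 2.1, for each $I\subseteq A$ there is $e_I\in L_{I^0}(\bar x)$ with $\langle\nabla_yc_i(\bar x,\bar x),e_I\rangle<0$ for all $i\in I\setminus I^0$.*

*Proof.* Take $y\in\operatorname{ri}M_I$ and let $J=\{i\in I:c_i(\bar x,y)=c_i(\bar x,\bar x)\}$. By (2.1), $M_I\subseteq\bar x+L_J(\bar x)$. If $y'\in M_J$, then $y+t(y'-y)\in M_I$ for small $t>0$, and hence $y'\in\bar x+L_J(\bar x)$. So $J$ is flat and $J\subseteq I^0$.

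Put $e_I=y-\bar x$. It belongs to $L_{I^0}(\bar x)$ because $M_I\subseteq M_{I^0}$. For $i\in I\setminus I^0$, convexity gives $\langle\nabla_yc_i(\bar x,\bar x),e_I\rangle\le c_i(\bar x,y)-c_i(\bar x,\bar x)<0$. $\square$

**Theorem 3.1.** *Under Assumption 2.1, CLC holds at $\bar x$ if and only if*
$$\mathcal C_I^\infty\subseteq N_{M_I}(\bar x),\quad\forall\, I\subseteq A. \tag{3.1}$$
*In that case RCCP holds for $J=A^0$.*

*Proof.* Assume CLC. Proposition 3.1 and Lemma 3.1 give $\mathcal C_I^\infty\subseteq\mathcal C_I(\bar x,\bar x)+L_{I^0}(\bar x)^\perp$, which for $I=A$ is RCCP. The first summand lies in $N_{M_I}(\bar x)$ by convexity. The second does because $M_I\subseteq\bar x+L_{I^0}(\bar x)$. This proves (3.1).

Now assume that CLC fails. There are a flat set $I$ and $z^j\to\bar x$ with $\dim L_I(z^j)<\dim L$, where $L=L_I(\bar x)$. The closed convex sets
$$S_j=\{y\in\bar x+L^\perp:c_I(z^j,y)\le c_I(z^j,\bar x)\}$$
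contain $\bar x$, and their diameters tend to zero. Otherwise, infinitely many of them would contain points at a fixed positive distance from $\bar x$. A limit of such points would lie in $M_I\cap(\bar x+L^\perp)=\{\bar x\}$, which is impossible.

For large $j$, let $y^j$ minimize $\sum_{i\in I}c_i(z^j,\cdot)$ over $S_j$, so that $y^j\to\bar x$. Put
$$Q_j=\{y\in\mathbb R^n:c_I(z^j,y)\le c_I(z^j,y^j)\}.$$
Every $y\in Q_j\cap(\bar x+L^\perp)$ belongs to $S_j$. By the choice of $y^j$, it satisfies $c_I(z^j,y)=c_I(z^j,y^j)$.

Let $P$ be the orthogonal projector onto $L$. We claim that $Py^j=P\bar x$ is not an interior point of $PQ_j$ in $L$. If it were, then $\dim Q_j\ge\dim L$. Moreover, since $\operatorname{ri}(PQ_j)=P(\operatorname{ri}Q_j)$ [19, Theorem 6.6], some point of $\operatorname{ri}Q_j$ would lie in $\bar x+L^\perp$. Every $c_i(z^j,\cdot)$ with $i\in I$ would attain its maximum over $Q_j$ at that point. By (2.1), $\dim Q_j\le\dim L_I(z^j)<\dim L$, a contradiction.

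By the claim and the supporting hyperplane theorem, there is a unit vector $v^j\in L$ such that $y^j$ maximizes $\langle v^j,\cdot\rangle$ over $Q_j$. Theorem 2.1 yields $\tilde y^j\in B(y^j,1/j)$ and $w^j\in\mathcal C_I(z^j,\tilde y^j)$ with $\|w^j-v^j\|\le1/j$. So $\mathcal C_I^\infty$ contains a unit vector of $L$. Since $N_{M_I}(\bar x)=L^\perp$, (3.1) fails. $\square$

**Remark 3.1.** Under Assumption 2.1, CLC follows from MFCQ-QEP and from CPLD-QEP, because these conditions pass to subsystems and imply CCP-QEP [9, Section 3]. It does not follow from WCCP-QEP, as $c(x,y)=x^2(y-x)^2$ at $\bar x=0$ shows. Both CLC and WCCP-QEP imply WRCCP for a suitable flat set.

For many constraint structures CLC holds everywhere.

**Proposition 3.2.** *Let $R(x)$ be an invertible $n\times n$ matrix depending continuously on $x$. Suppose that each constraint is either strictly convex in $y$ for every $x$, or of the form*
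$$c_i(x,y)=w_i(x)\,q_i\big(S_iR(x)y+p_i(x)\big)-b_i(x). \tag{3.2}$$
*Here $q_i$ is convex, weakly analytic and continuously differentiable, $S_i$ is a constant matrix, and $w_i>0$, $p_i$, $b_i$ are continuous. Then Assumption 2.1 holds, and CLC holds at every point.*

*Proof.* The function (3.2) is convex in $y$. It is constant on a segment with direction $e$ exactly when $S_iR(x)e\in L(q_i)$. Hence it is weakly analytic, and its constancy space is $R(x)^{-1}E_i$ for the fixed subspace $E_i=\{e:S_ie\in L(q_i)\}$. For a strictly convex constraint the same is true with $E_i=\{0\}$. Thus $L_I(x)=R(x)^{-1}\bigcap_{i\in I}E_i$ has constant dimension. $\square$

Proposition 3.2 covers box constraints, linear or convex analytic constraints with variable right-hand side, and moving sets described by convex analytic functions. It also covers constraints that are convex and analytic jointly in $(x,y)$. In particular, it applies to GNEPs in which each player's constraints, shared or not, are convex and analytic in the full strategy vector.

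We now make Theorem 3.1 quantitative. For $b\in\mathbb R^{A}$, let $M(z,b)=\{y:c_A(z,y)\le b\}$.

**Theorem 3.2.** *Suppose that every $c_i(z,\cdot)$ is a convex polynomial of degree at most $d$, where $d\ge1$. Let $r=\min\{n,|A|\}$ and $\alpha=d^{-r}$. Then CLC holds at $\bar x$ if and only if there are $\kappa>0$ and $\delta_0\in(0,1]$ such that*
$$\operatorname{dist}(y,M(z,b))\le\kappa\,\|(c_A(z,y)-b)_+\|^\alpha \tag{3.3}$$
*whenever $z,y\in B(\bar x,\delta_0)$, $M(z,b)\ne\emptyset$ and $\|(c_A(z,y)-b)_+\|\le\delta_0$.*

*Proof.* Assume CLC. The letter $C$ denotes constants, possibly different at each occurrence, that do not depend on $z$, $y$ or $b$.

*Step 1: two uniform estimates.* Choose $\delta_1\in(0,1]$ so that $\dim L_J$ is constant on a neighborhood of $B(\bar x,\delta_1)$ for all flat $J$. Scale the vectors of Lemma 3.1 so that $\|e_I\|\le1$, and let $e_I(z)$ be the projection of $e_I$ onto $L_{I^0}(z)$. After reducing $\delta_1$, there is $\beta>0$ with
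$$\langle\nabla_yc_i(z,y),e_I(z)\rangle\le-\beta,\quad\forall\,I\subseteq A,\ i\in I\setminus I^0,\ z,y\in B(\bar x,\delta_1). \tag{3.4}$$

Next, for $J$ flat and nonempty, $z,y\in B(\bar x,\delta_1)$ and $\|w\|\le1$, we claim that
$$\operatorname{dist}(w,L_J(z))^d\le C\max_{i\in J}\max_{0\le t\le1}|c_i(z,y+tw)-c_i(z,y)|. \tag{3.5}$$
Write the component of $w$ orthogonal to $L_J(z)$ as $\sigma e$ with $\|e\|=1$. We may assume $\sigma\in(0,1]$. Put $P_i(t)=c_i(z,y+te)-c_i(z,y)$. The maximum in (3.5) equals $\max_{i\in J}\max_{[0,\sigma]}|P_i|$.

The number $\max_{i\in J}\max_{[0,1]}|P_i|$ is positive, because $e\notin L_J(z)$. It depends continuously on $(z,y,e)$, and these triples range over a compact set since the projector onto $L_J(z)$ is continuous. So this number has a positive lower bound. Equivalence of norms on polynomials of degree at most $d$, applied to $t\mapsto P_i(\sigma t)$, gives $\max_{[0,1]}|P_i|\le C\sigma^{-d}\max_{[0,\sigma]}|P_i|$. This proves (3.5).

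*Step 2: the bound when the distance is at most one.* Let $z,y,b$ be as in the statement, with $\delta_0\le\delta_1/2$ to be fixed below. Let $y'$ be the projection of $y$ onto $M(z,b)$, and put
$$\Delta=\|y-y'\|,\qquad \delta=\|(c_A(z,y)-b)_+\|.$$
Suppose that $\Delta\le1$. We omit the argument $z$ of $c_i$.

We construct sets $\emptyset=I_0\subsetneq I_1\subsetneq\cdots\subseteq A$ and points $y_0=y,y_1,\dots$. Write $L_j=L_{(I_j)^0}(z)$, so that $L_0\supseteq L_1\supseteq\cdots$. Put $\eta_0=\delta$, and let $\eta_{j+1}=\eta_j$ if $L_{j+1}=L_j$ and $\eta_{j+1}=\eta_j^{1/d}$ otherwise. The subspace can shrink at most $r$ times, so $\delta\le\eta_j\le\eta_{j+1}\le\delta^\alpha$. The construction maintains two properties:

(i) $\|y_j-y\|\le C\eta_j$, $y_j\in y'+L_j$, and $c_i(y_j)\le b_i$ for $i\in I_j$;

(ii) $|c_i(y+t(y'-y))-b_i|\le C\eta_j$ for $i\in I_j$ and $0\le t\le\frac12$.

Both are trivial for $j=0$. Suppose that they hold for $j$.

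If the midpoint $(y_j+y')/2$ lies in $M(z,b)$, then $\Delta\le\frac12\|y_j-y\|+\frac12\Delta$. Hence $\Delta\le C\eta_j\le C\delta^\alpha$, and we stop.

Otherwise some constraint $i$ is violated at the midpoint, and $i\notin I_j$ by convexity. Set $I_{j+1}=I_j\cup\{i\}$. The convex function $P(t)=c_i(y_j+t(y'-y_j))-b_i$ satisfies $P(1)\le0<P(\frac12)$, so it decreases on $[0,\frac12]$. On this interval,
$$0<P(t)\le P(0)\le\delta+C\|y_j-y\|\le C\eta_j .$$
Here we used that the constraints are Lipschitz on $B(\bar x,2)$, uniformly in $z\in B(\bar x,\delta_1)$. Replacing $y_j$ by $y$ changes $P(t)$ by at most $C\eta_j$. So (ii) holds for $I_{j+1}$, even with $\eta_j$ on the right.

Let $\tilde y$ be the projection of $y_j$ onto $y'+L_{j+1}$. If $L_{j+1}=L_j$, then $\tilde y=y_j$. If not, (3.5) with $J=(I_{j+1})^0$ and $w=(y'-y)/2$ gives
$$\operatorname{dist}(y,y'+L_{j+1})\le C\eta_j^{1/d}.$$
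In both cases $\|\tilde y-y\|\le C\eta_{j+1}$. Therefore $c_{i'}(\tilde y)\le b_{i'}+C'\eta_{j+1}$ for all $i'\in A$, with a constant $C'$. Define
$$y_{j+1}=\tilde y+\frac{C'\eta_{j+1}}{\beta}\,e_{I_{j+1}}(z)\in y'+L_{j+1}.$$
The constraints in $(I_{j+1})^0$ have the same values at $y_{j+1}$ as at $y'$. The other constraints in $I_{j+1}$ hold at $y_{j+1}$ by (3.4). This proves (i) for $j+1$.

There are at most $|A|$ steps, so only finitely many constants occur, and none depends on $\delta_0$. We can thus fix $\delta_0$ so small that all points $\tilde y$ and $y_j$ lie in $B(\bar x,\delta_1)$, as the use of (3.4) requires. The process stops at the latest when $I_j=A$. Hence $\Delta\le\kappa\delta^\alpha$ for a constant $\kappa$.

*Step 3: the distance is at most one.* Reduce $\delta_0$ so that $\kappa\delta_0^\alpha<1$. For $\theta\in[0,1]$ put
$$b_\theta=b+(1-\theta)(c_A(z,y)-b)_+,\qquad \psi(\theta)=\operatorname{dist}(y,M(z,b_\theta)).$$
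The map $\theta\mapsto M(z,b_\theta)$ has nonempty values and a closed convex graph. So $\psi$ is finite, convex and lower semicontinuous on $[0,1]$, and therefore continuous. We have $\psi(0)=0$, and by Step 2, $\psi$ takes no value in $(\kappa\delta^\alpha,1]$. Hence $\psi(1)\le\kappa\delta^\alpha$, which is (3.3).

*Step 4: the converse.* Assume (3.3). Let $I\subseteq A$, let $w^k\in\mathcal C_I(z^k,y^k)$ converge to $w$ with $(z^k,y^k)\to(\bar x,\bar x)$, and let $y\in M_I\cap B(\bar x,\delta_0)$. Define
$$b_i^k=c_i(z^k,y^k)\ \ (i\in I),\qquad b_i^k=\max\{c_i(z^k,y^k),c_i(z^k,y)\}\ \ (i\in A\setminus I).$$
Then $y^k\in M(z^k,b^k)$ and $(c_A(z^k,y)-b^k)_+\to0$. By (3.3) there are $\hat y^k\in M(z^k,b^k)$ converging to $y$. Convexity gives $\langle w^k,\hat y^k-y^k\rangle\le0$, so $\langle w,y-\bar x\rangle\le0$. As $M_I$ is convex, (3.1) holds, and CLC follows from Theorem 3.1. $\square$

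## 4 The Augmented Lagrangian Method

For $u\in\mathbb R^m_+$ and $\rho>0$, the Augmented Lagrangian bifunction of [9] is
$$\mathcal L(x,y;u,\rho)=f(x,y)+\frac\rho2\Big\|\Big(g(x,y)+\frac u\rho\Big)_+\Big\|^2-\frac\rho2\Big\|\Big(g(x,x)+\frac u\rho\Big)_+\Big\|^2 .$$

**Algorithm 1**

**Step 0.** Fix $u^{\max}\in\mathbb R^m_+$, $u^1\in[0,u^{\max}]$, $\tau\in(0,1)$, $\gamma>1$, $\rho_1\ge1$, $V_0\ge0$ and nonnegative tolerances $\epsilon_k\to0$. Set $k=1$.

**Step 1.** Find $z^k,x^k\in\mathbb R^n$ and $\mu^k\in\mathbb R^l_+$ with $\|z^k-x^k\|\le\epsilon_k$ and
$$\|\nabla_y\mathcal L(z^k,x^k;u^k,\rho_k)+\nabla_yh(z^k,x^k)\mu^k\|\le\epsilon_k, \tag{4.1}$$
$$\|\min\{-h(z^k,x^k),\mu^k\}\|\le\epsilon_k. \tag{4.2}$$

**Step 2.** Put $\lambda^k=(u^k+\rho_kg(z^k,x^k))_+$ and $V_k=\|\max\{g(z^k,x^k),-\lambda^k\}\|$.

**Step 3.** Put $\rho_{k+1}=\rho_k$ if $V_k\le\tau V_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

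**Step 4.** Pick $u^{k+1}\in[0,u^{\max}]$, increase $k$ by one and return to Step 1.

A *run* is an infinite sequence produced in this way, and its limit points are those of $\{x^k\}$. The run has *no lag* if $z^k=x^k$ for all $k$. Without lag, this is the method of [9] with the stopping test omitted. Every statement below about all runs therefore applies to that method.

The first lemma adapts the arguments of [9, Theorems 4.1 and 4.7]. As observed in [6] for optimization problems, feasibility is not needed. The objects of Section 3 refer to the limit point $\bar x$, and $A_h$ denotes the indices in $A$ that belong to $h$.

**Lemma 4.1.** *Let $\bar x$ be a limit point of a run, and let $\bar s=g_+(\bar x,\bar x)$. Then $\bar x\in K_h(\bar x)$ and*
$$-\nabla_yf(\bar x,\bar x)\in\mathcal C_A^\infty,\qquad -\nabla_yg(\bar x,\bar x)\bar s\in\mathcal C_{A_h}^\infty .$$
*For a run with no lag, $\mathcal C^\infty$ can be replaced by $\mathcal C^{\rm diag}$.*

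*Proof.* We take limits along a subsequence on which $x^k\to\bar x$, and hence $z^k\to\bar x$. With $\nu^k=(\lambda^k,\mu^k)$, condition (4.1) reads
$$\|\nabla_yf(z^k,x^k)+\nabla_yc(z^k,x^k)\nu^k\|\le\epsilon_k. \tag{4.3}$$
By (4.2), $h(\bar x,\bar x)\le0$, and $\mu_j^k\to0$ whenever $h_j(\bar x,\bar x)<0$.

If $\{\rho_k\}$ is bounded, then $V_k\to0$ by Step 3. So $\bar s=0$, and $\lambda_i^k\to0$ whenever $g_i(\bar x,\bar x)<0$. If $\rho_k\to\infty$, these $\lambda^k_i$ vanish for large $k$, and $\lambda^k/\rho_k\to\bar s$.

In both cases $\nu_i^k\to0$ for $i\notin A$, and (4.3) gives the first inclusion. The second is trivial if $\{\rho_k\}$ is bounded. Otherwise it follows on dividing (4.3) by $\rho_k$. $\square$

**Theorem 4.1.** *Let $\bar x$ be a limit point of a run. Suppose that RCCP holds at $\bar x$ for a flat set $J$, or that the run has no lag and WRCCP holds for $J$. Then there are $\nu_i\ge0$ such that*
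$$\nabla_yf(\bar x,\bar x)+\sum_{i\in A}\nu_i\nabla_yc_i(\bar x,\bar x)\in L_J(\bar x)^\perp . \tag{4.4}$$
*Consequently, $\langle\nabla_yf(\bar x,\bar x),e\rangle\ge0$ for every vector $e$ tangent at $\bar x$ to $\{y\in K_h(\bar x):g(\bar x,y)\le g_+(\bar x,\bar x)\}$.*

*Proof.* Lemma 4.1 and Definition 3.2 give (4.4). The set in the last statement is contained in $M_A\subseteq\bar x+L_J(\bar x)$. So a tangent vector $e$ lies in $L_J(\bar x)$ and satisfies $\langle\nabla_yc_i(\bar x,\bar x),e\rangle\le0$ for $i\in A$. Take the inner product of (4.4) with $e$. $\square$

Theorem 4.1 uses no convexity. Its case with no lag, $\bar x$ feasible and $J=\emptyset$ is [9, Corollary 4.2]. We turn to the main convergence theorem.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $\bar x$ be a limit point of a run at which CLC holds. Then $\bar x$ is stationary, that is,*
$$\bar x\in K^\sharp(\bar x)\quad\text{and}\quad\langle\nabla_yf(\bar x,\bar x),y-\bar x\rangle\ge0,\ \forall\,y\in K^\sharp(\bar x).$$
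*If $f(\bar x,\cdot)$ is convex, then $\bar x$ solves* (LV-QEP)*. If in addition $K(\bar x)\ne\emptyset$, then $\bar x$ solves* (QEP)*.*

*Proof.* By Lemma 4.1 and Theorem 3.1,
$$-\nabla_yg(\bar x,\bar x)\bar s\in N_{M_{A_h}}(\bar x),\qquad-\nabla_yf(\bar x,\bar x)\in N_{M_A}(\bar x).$$
The vector $\nabla_yg(\bar x,\bar x)\bar s$ is the gradient at $\bar x$ of the convex function $\frac12\|g_+(\bar x,\cdot)\|^2$, and $\bar x\in K_h(\bar x)\subseteq M_{A_h}$. So the first inclusion gives $\bar x\in K^\sharp(\bar x)$ and $\bar s=s(\bar x)$. By (2.2), $K^\sharp(\bar x)\subseteq M_A$, and the second inclusion gives stationarity. The remaining claims follow from the remarks after Definition 2.2. $\square$

For $f(x,y)=y-x$ and $g(x,y)=\frac12(x-y)^2$, every real number solves (QEP), but no run without lag exists (see [9, Example 3.1]). The lag removes this obstruction. The next result concerns which points can be reached, and its run is constructed from the target point.

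**Theorem 4.3.** *Let Assumption 2.1 hold and let $\bar x$ be stationary. For any $u^{\max},u^1,\tau,\gamma,\rho_1,V_0$ and any rule in Step 4, there are tolerances $\epsilon_k\to0$ and a run with $x^k\to\bar x$.*

*Proof.* Put $\varphi(y)=\langle\nabla_yf(\bar x,\bar x),y\rangle+\frac12\|y-\bar x\|^2$. By stationarity, $\bar x$ is the unique minimizer of $\varphi$ over $K^\sharp(\bar x)$. Consider the auxiliary QEP with bifunction $\varphi(y)-\varphi(x)$ and constraints $c(\bar x,y)\le0$. These do not depend on $x$, so they satisfy CLC everywhere.

We build a run for the auxiliary problem, with no lag and tolerances $1/k$. Let $\hat y^k$ minimize the strongly convex function
$$\varphi(y)+\frac{\rho_k}2\|(g(\bar x,y)+u^k/\rho_k)_+\|^2$$
over $K_h(\bar x)$. By Theorem 2.1, Step 1 can be completed with $\|x^k-\hat y^k\|\le1/k$.

Let $\bar s=g_+(\bar x,\bar x)=s(\bar x)$. The norm in the last display is at least $\|\bar s\|$ at $\hat y^k$, and at most $\|\bar s+u^k/\rho_k\|$ at $\bar x$. Comparing the two points gives
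$$\varphi(\hat y^k)\le\varphi(\bar x)+\langle\bar s,u^k\rangle+\frac{\|u^k\|^2}{2\rho_k}.$$
So $\{x^k\}$ is bounded. By Theorem 4.2, each of its limit points minimizes $\varphi$ over $K^\sharp(\bar x)$. Hence $x^k\to\bar x$.

With $z^k=\bar x$, the same sequences form a run for the original problem, for the tolerances
$$\epsilon_k=\frac1k+\|x^k-\bar x\|+\|\nabla\varphi(x^k)-\nabla_yf(\bar x,x^k)\|\to0. \qquad\square$$

**Corollary 4.1.** *Let the constraints be as in Proposition 3.2, and let $f$ be convex in $y$. Then the limit points of Algorithm 1, taken over all tolerance sequences and all runs, are exactly the solutions of* (LV-QEP)*. The feasible ones are exactly the solutions of* (QEP)*.*

*Proof.* Combine Proposition 3.2 with Theorems 4.2 and 4.3. $\square$

We next show that, under Assumption 2.1, CLC is the weakest sufficient condition at a feasible point that is stable under moving the set and varying the right-hand side. Given a feasible $\bar x$, call
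$$\tilde c(x,y)=c(x,y+a(x))-b(x)$$
a *shift* of $c$ if $a$ and $b$ are continuous, $a(\bar x)=0$ and $b(\bar x)\ge0$. Shifts satisfy our standing assumptions, although they need not be differentiable in $x$.

**Theorem 4.4.** *Let Assumption 2.1 hold and let $\bar x$ be feasible. The following are equivalent:*

(a) *CLC holds at $\bar x$.*

(b) *For every shift of $c$ and every bifunction $f$, if $\bar x$ is a limit point of a run for the resulting problem, then $\bar x$ is stationary for that problem.*

*If CLC fails, then* (b) *is violated by a bifunction $f(x,y)=\langle v,x-y\rangle$ and a run with no lag that converges to $\bar x$.*

*Proof.* A shift preserves Assumption 2.1, the constancy spaces and the sets $M_I$, and it can only make $A$ smaller. So (a) implies (b) by Theorem 4.2.

Suppose that CLC fails. By Theorem 3.1 there are $I\subseteq A$, a vector $v\notin N_{M_I}(\bar x)$, points $\hat z^j$ and $\hat y^j\to\bar x$, and multipliers $\hat\nu^j=(\hat\lambda^j,\hat\mu^j)\ge0$ supported on $I$, such that
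$$\|\hat z^j-\bar x\|<1/j,\qquad\|\nabla_yc(\hat z^j,\hat y^j)\hat\nu^j-v\|<1/j. \tag{4.5}$$
Passing to a subsequence, we may assume that the $\hat\lambda^j$ are all zero or all nonzero.

We first find indices $j(k)\to\infty$ and penalty parameters that obey Step 3 with $V_k=\|\hat\lambda^{j(k)}\|/\rho_k$, and for which $V_k\to0$. If the $\hat\lambda^j$ are zero, take $j(k)=k$. Otherwise let $j(1)=1$. After computing $\rho_{k+1}$, put $j(k+1)=j(k)+1$ if
$$\rho_{k+1}\ge(j(k)+1)\,\|\hat\lambda^{j(k)+1}\|,$$
and $j(k+1)=j(k)$ if not. If $j(k)$ were eventually constant, then $\rho_k$ would be bounded and hence eventually constant. This would give $V_k=V_{k-1}>0$ for large $k$, and Step 3 would increase $\rho_k$. So $j(k)\to\infty$, and $V_k\le1/j(k)$ once $j(k)\ge2$.

Choose pairwise distinct points $x^k\ne\bar x$ so close to $\hat z^{j(k)}$ that (4.5), for $j=j(k)$, holds with $x^k$ in place of $\hat z^{j(k)}$. Put $a(x^k)=\hat y^{j(k)}-x^k$ and
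$$E_i(x^k)=\begin{cases}\hat\lambda_i^{j(k)}/\rho_k,& i\in I,\ i\le m,\\ 0,& i\in I,\ i>m,\\ c_i(\bar x,\bar x)-1,& i\notin I.\end{cases}$$
Both sequences converge, so $a$ and $E$ extend continuously to the closed set $\{\bar x,x^1,x^2,\dots\}$. By Tietze's theorem they extend continuously to $\mathbb R^n$. Let $b(x)=c(x,x+a(x))-E(x)$. Then $a(\bar x)=0$, $b_i(\bar x)=0$ for $i\in I$, and $b_i(\bar x)=1$ for $i\notin I$.

The resulting shift satisfies
$$\tilde c(x^k,x^k)=E(x^k),\qquad\nabla_y\tilde c(x^k,x^k)=\nabla_yc(x^k,\hat y^{j(k)}).$$
Take $f(x,y)=\langle v,x-y\rangle$, $z^k=x^k$, $u^k=0$, $\mu^k=\hat\mu^{j(k)}$ and $\epsilon_k=1/j(k)$. Step 2 returns $\lambda^k=\hat\lambda^{j(k)}$ and the number $V_k$ defined above. The left side of (4.2) is zero, and (4.1) follows from (4.5). So this is a run with no lag converging to $\bar x$.

Near $\bar x$, the set $\{y:\tilde c(\bar x,y)\le0\}$ coincides with $M_I$. Since $v\notin N_{M_I}(\bar x)$, the point $\bar x$ is feasible but not stationary. $\square$

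**Example 4.1.** Let $n=2$, $l=0$, $f(x,y)=y_1-x_1+\frac12(y_2^2-x_2^2)$ and $g(x,y)=y_1^2-x_2$. The only solution of (QEP) is the origin, and it has no multiplier. With $u^k=0$ and $\epsilon_k=0$, the iterates are $x^k=(-(2\rho_k)^{-1/3},0)$. Since $V_k$ is positive and depends only on $\rho_k$, we have $\rho_k\to\infty$ and $x^k\to0$.

Thus WCCP-QEP fails at the origin, as does every other condition that guarantees KKT limit points. Mosco continuity fails too, because $K(x)=\emptyset$ for $x_2<0$. Corollary 4.1 applies.

**Example 4.2.** Let $n=1$, $f(x,y)=x-y$, $g(x,y)=x(y+1)$ and $h(x,y)=(y-1,-y-1)$. Then $K(x)=[-1,1]$ for $x\le0$ and $K(x)=\{-1\}$ for $x>0$, so there is no solution. Runs exist and are bounded by Proposition 5.1 below. CLC holds at every point except $0$, so every run converges to this feasible non-solution.

Now add to $g$ a convex $C^\infty$ function of $y$ that vanishes exactly on $(-\infty,2]$. The map $K$ does not change, and all constancy spaces become $\{0\}$. So weak analyticity cannot be dropped from Theorem 4.2.

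## 5 Solution of the Subproblems and Convergence Rates

### 5.1 Compact Lower-Level Sets

**Proposition 5.1.** *Suppose that $h$ is convex and independent of $x$, and that $K_h$ is nonempty and compact. Then Step 1 can be completed with no lag whenever $\epsilon_k>0$, and $\{x^k\}$ is bounded in every run.*

*Proof.* The map $T(x)=\nabla_y\mathcal L(x,x;u^k,\rho_k)$ is continuous and $K_h$ is convex and compact. By the Hartman–Stampacchia theorem [13], some $\hat x\in K_h$ minimizes $\langle T(\hat x),\cdot\rangle$ over $K_h$. Theorem 2.1 and the continuity of $T$ give a pair $(x^k,\mu^k)$ satisfying (4.1) and (4.2) with $z^k=x^k$.

All iterates satisfy $\max_jh_j(x^k)\le\sup_k\epsilon_k$. The convex function $\max_jh_j$ has a nonempty bounded sublevel set, so all its sublevel sets are bounded. $\square$

**Corollary 5.1.** *Under the hypotheses of Propositions 3.2 and 5.1, let $f$ be convex in $y$. Then* (LV-QEP) *has a solution, and in every run the distance from $x^k$ to its solution set tends to zero.*

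*Proof.* Runs exist and are bounded, and Theorem 4.2 applies to all their limit points. $\square$

### 5.2 Convex Polynomial Constraints

We now measure how far $x^k$ is from being stationary for the problem with parameter $z^k$. Write $F^k=\nabla_yf(z^k,x^k)$.

**Theorem 5.1.** *Suppose that every $c_i(z,\cdot)$ is a convex polynomial of degree at most $d$. Let $x^k\to\bar x$ along a subsequence $\mathcal K$ of a run, let CLC hold at $\bar x$, and put $r=\min\{n,|A|\}$. There is a constant $C$ such that the following hold for large $k\in\mathcal K$.*

(a) *Suppose that $\bar x$ is feasible, and let $\eta_k=\epsilon_k+V_k$, which tends to zero along $\mathcal K$. If $K(z^k)\neq\emptyset$, then*
$$\operatorname{dist}(x^k,K(z^k))\le C\eta_k^{1/d^r},$$
$$\langle F^k,y-x^k\rangle\ge-C\eta_k^{1/d^r}(1+\|y-x^k\|),\quad\forall\,y\in K(z^k).$$

(b) *Suppose that $\rho_k\to\infty$ and that the left side of* (4.2) *is zero for all $k$, which is vacuous if $l=0$. Then $K^\sharp(z^k)\ne\emptyset$ and*
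$$\operatorname{dist}(x^k,K^\sharp(z^k))\le C\rho_k^{-1/(2d^r-1)},$$
$$\langle F^k,y-x^k\rangle\ge-\epsilon_k\|y-x^k\|-C/\rho_k,\quad\forall\,y\in K^\sharp(z^k).$$

If $\{\rho_k\}$ is bounded, then $\bar x$ is feasible and $V_k$ decreases geometrically for large $k$, so part (a) applies.

*Proof.* Take $\alpha,\kappa,\delta_0$ from Theorem 3.2. Choose $\sigma\in(0,\delta_0/2]$ so that $c_i(z,y)<0$ for all $i\notin A$, $z\in B(\bar x,\sigma)$ and $y\in B(\bar x,\sigma+\kappa\sigma^\alpha)$. We take $k\in\mathcal K$ large enough that $z^k,x^k\in B(\bar x,\sigma)$, and drop the index $k$. When (3.3) is applied at $x$ with violation at most $\sigma$, the nearest point also satisfies the constraints outside $A$.

(a) For $i\in A$ we have $c_i(z^k,x^k)\to0$ along $\mathcal K$. For $i\notin A$ we have $\nu_i^k\to0$, by the proof of Lemma 4.1. So $\eta_k\to0$.

By definition, $|\min\{-c_i(z,x),\nu_i\}|\le\eta$ for all $i$. In particular $c_i(z,x)\le\eta$, and (3.3) with $b=0$ gives the distance estimate.

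Let $I=\{i:c_i(z,x)\ge-\eta\}$, which is contained in $A$ for large $k$. For $i\notin I$ we have $\nu_i\le\eta$, so (4.3) gives
$$\Big\|F+\sum_{i\in I}\nu_i\nabla_yc_i(z,x)\Big\|\le C\eta. \tag{5.1}$$
Put $b_i=c_i(z,x)$ for $i\in I$ and $b_i=0$ for $i\in A\setminus I$. Then $x\in M(z,b)$.

Given $y\in K(z)$, let $t=\sigma/(1+\|y-x\|)$ and $y_t=x+t(y-x)\in B(\bar x,\delta_0)$. By convexity, $c_i(z,y_t)\le b_i+\eta$ for $i\in A$. So some $y'\in M(z,b)$ satisfies $\|y'-y_t\|\le C\eta^\alpha$. For $i\in I$, convexity gives $\langle\nabla_yc_i(z,x),y'-x\rangle\le0$. By (5.1), $\langle F,y'-x\rangle\ge-C\eta$. Hence $t\langle F,y-x\rangle\ge-C\eta^\alpha$, as claimed.

(b) Put $G=g(z,x)$, $s=s(z)$ and $v=\|G_+-s\|$. Since $x\in K_h(z)$, we have $G_+\in D(z)$. As $s$ has least norm in the closure of $D(z)$, it follows that $\langle s,G_+-s\rangle\ge0$. Therefore
$$\langle G_+,G_+-s\rangle\ge v^2,\qquad v\le\|G_+\|\le C.$$
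The formula for $\lambda$ gives $0\le\lambda-\rho G_+\le u$. If $G_i<0<\lambda_i$, then $\lambda_i\le u_i$ and $G_i>-u_i/\rho$. Hence
$$\langle\lambda,G_+-s\rangle\ge\rho v^2-\|u\|v,\qquad\langle\lambda,G-G_+\rangle\ge-\|u\|^2/\rho .$$
For $y\in K_h(z)$, convexity, (4.3) and $\langle\mu,h(z,x)\rangle=0$ give
$$\langle F,y-x\rangle+\epsilon\|y-x\|\ge\langle\lambda,G-g(z,y)\rangle .$$
For $\theta\in(0,1]$, let $Y_\theta=\{y\in K_h(z):g(z,y)\le(1-\theta)G_++\theta s\}$, so that $Y_1=K^\sharp(z)$. The last two displays yield
$$\langle F,y-x\rangle+\epsilon\|y-x\|\ge\theta(\rho v^2-\|u\|v)-\|u\|^2/\rho,\quad\forall\,y\in Y_\theta. \tag{5.2}$$
Since $\rho v^2-\|u\|v\ge-\|u\|^2/(4\rho)$, the case $\theta=1$ proves the last estimate in (b).

We claim that if $\theta v<\sigma$, then $Y_\theta$ contains a point within $\kappa(\theta v)^\alpha$ of $x$. Take $s'\in D(z)$ close to $s$. The vector $(1-\theta)G_++\theta s'$ lies in $D(z)$, so the system with this right-hand side is consistent. The point $x$ violates it by at most $\theta\|G_+-s'\|$. Applying (3.3) and letting $s'\to s$ proves the claim.

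Because $v$ is bounded, there is a $\theta$, independent of $k$, with $\theta v<\sigma$. For this $\theta$, the claim and (5.2) show that $\rho v^2$ is bounded. Thus $v<\sigma$ for large $k$, and we may take $\theta=1$. We obtain $K^\sharp(z)\ne\emptyset$ and
$$\operatorname{dist}(x,K^\sharp(z))\le\kappa v^\alpha,\qquad\rho v^2\le C(v^\alpha+1/\rho).$$
The second inequality gives $v\le C\rho^{-1/(2-\alpha)}$. Since $\alpha/(2-\alpha)=1/(2d^r-1)$, the proof is complete. $\square$

A familiar chain of constraints (compare [7]) shows that the exponents in the distance estimates are optimal, whatever rule is used in Step 4.

**Example 5.1.** Let $d\ge2$ be even, $m=n$, $l=0$ and $\omega=d^n$. Take
$$f(x,y)=x_n-y_n,\qquad g_1(y)=y_1^d,\qquad g_i(y)=y_i^d-y_{i-1}\quad(2\le i\le n).$$
Then $K(x)=\{0\}$, CLC holds, and $r=n$ at the origin. On the curve $y(t)=(t^{d^{n-1}},\dots,t^d,t)$ we have $g(y(t))=(t^\omega,0,\dots,0)$. So the exponent in (3.3) cannot be increased.

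Let $\epsilon_k=0$, and let $z^k=x^k$ minimize
$$\Phi_k(y)=-y_n+\frac{\rho_k}2\|(g(y)+u^k/\rho_k)_+\|^2 .$$
Induction on the coordinates gives $\|y\|\le C(1+\|g_+(y)\|)$. So minimizers exist, and they are bounded because $\Phi_k(x^k)\le\Phi_k(0)\le C$. By Theorem 4.2, $x^k\to0$. The last component of (4.3) reads $d\,\lambda_n^k(x_n^k)^{d-1}=1$. Hence $\lambda_n^k\to\infty$, which forces $\rho_k\to\infty$.

With $t_k=\rho_k^{-1/(2\omega-1)}$ we have
$$-x_n^k\le\Phi_k(x^k)\le\Phi_k(y(t_k))=-t_k/2+O(t_k^\omega).$$
Thus $\|x^k\|\ge t_k/3$ for large $k$, which matches Theorem 5.1(b).

For large $k$ we also have $\frac{\rho_k}2\|g_+(x^k)\|^2\le x_n^k\le Ct_k$, where the last inequality is Theorem 5.1(b). So
$$V_k\le\|g_+(x^k)\|+\|u^k\|/\rho_k\le Ct_k^\omega .$$
Hence $\|x^k\|\ge V_k^{1/\omega}/C$, which matches the distance estimate in Theorem 5.1(a).

## 6 Conclusion

For constraints that are convex and weakly analytic in the decision variable, the limit points of the Augmented Lagrangian method are governed by the dimensions of certain constancy spaces. If these are locally constant at a limit point, that point is stationary for the least-violation problem, whether or not it is feasible or has multipliers. If they are not locally constant at a feasible point, some continuous shift of the constraints admits a run converging to a non-solution. For convex polynomial constraints, the same condition is equivalent to a uniform Hölder error bound, and it gives distance estimates that are optimal for even degrees.

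For nonconvex constraints we have proved only Theorem 4.1 and the criterion of Proposition 3.1. Whether the characterization and the rates have a nonconvex counterpart is left open.
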